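# The number of arcs of a strictly concave extremal.

Claude

*Autonomous unpublished manuscript*

**Summary.** - *We consider extremals of $\int_0^T f(x,\varphi)\,dt$ subject to $\dot x=g_0(x)+\varphi g_1(x)$, $0\le\varphi\le1$. The data are analytic and $f$ is strictly concave in the scalar $\varphi$, but $f_{\varphi\varphi}$ may vanish. With two state variables, every normal extremal whose velocity never vanishes, optimal or not, consists of finitely many analytic arcs. This fails with three state variables, and it fails with two if the extremal comes to rest.*

## § 1. Introduction.

Bellman, Fleming and Widder [2] study the maximum of $\int_0^T F(x,y)\,dt$ under $\dot x=G(x,y)$, $0\le y\le x$. In their convex case, with $G$ of one sign, they bound the number of arcs of a solution. In their strictly concave case they prove that the control is continuous, and leave open when the arcs are finite in number [2, § 6]. Their last section passes to $n$ state variables. Taken together, these suggest a question. Strict concavity prevents the control from jumping. *For which $n$ does it also prevent a moving extremal from breaking into infinitely many arcs?*

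We take the problem in the form

$$(1.1)\qquad \max\int_0^T f(x,\varphi)\,dt,\qquad \dot x=g(x,\varphi)=g_0(x)+\varphi g_1(x),\qquad 0\le\varphi\le1 .$$

Here $x$ ranges over an open subset of $\mathbb R^n$, $f$ and $g$ are real analytic up to and including $\varphi=0,1$, and $f(x,\cdot)$ is strictly concave on $[0,1]$. An *extremal* is a trajectory for which some $\lambda(t)$ satisfies

$$(1.2)\qquad \dot\lambda=-f_x-g_x^{\mathsf T}\lambda,\qquad \varphi(t)\text{ maximizes } f+\lambda\cdot g\text{ on }[0,1].$$

Thus our extremals are normal, and no end conditions are imposed. Every solution of (1.1) with $x(0)$ given and $x(T)$ free is an extremal [2, § 10]. An extremal *has finitely many arcs* if $[0,T]$ can be divided into finitely many intervals, inside each of which $\varphi$ is analytic and

$$\varphi\equiv0,\qquad 0<\varphi<1,\qquad\text{or}\qquad \varphi\equiv1 .$$

We show that for $n\le2$ every extremal with $\dot x\ne0$ has finitely many arcs. In particular, the question of [2, § 6] has an affirmative answer for analytic data, even if these depend on time. For $n=3$ we give a polynomial problem whose unique solution has $\dot x\neq0$ and alternates infinitely often between $\varphi=0$ and $0<\varphi<1$.

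If $f_{\varphi\varphi}<0$, the system (1.2) is Lipschitz and piecewise analytic, and finiteness in all dimensions belongs to the theory of Sussmann [10] and of Pang and Shen [9]. When the Hamiltonian is linear in $\varphi$, there is Sussmann's finiteness theorem for time-optimal trajectories in the plane [11], and there is Fuller's chattering example (see [12]). Our case lies between these two. Solutions of (1.2) need not be determined by their initial values, and they can oscillate infinitely often while coming to rest; see Brunovský and Mallet-Paret [5] and Bernis [3]. Our examples are built on that mechanism.

The proof of finiteness makes no use of optimality. A moving extremal reduces to a time-dependent Hamiltonian system in a plane. Its flow preserves area, whereas the loops of an accumulating oscillation must shrink. After rescaling, this conflict appears as negative friction. The guiding idea is thus the classical adiabatic invariance of the action [1], which we must make effective under arbitrary analytic degeneracy. Trajectories of general analytic vector fields in three dimensions can oscillate [6]. For gradient fields, power rescalings are used in [8], and levels that can be crossed in only one direction are used in [7]. Sections 4 and 7 have something in common with these, but use none of their results.

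## § 2. Reduction to One Degree of Freedom.

A *Puiseux series* is a convergent series in a root of $t>0$. Any two real Puiseux series are ordered for small $t$. For the elementary subanalytic geometry used below, see [4].

Let $n=2$. Along an extremal $\varphi$ is continuous, since the maximizer in (1.2) is unique, and $f+\lambda\cdot g$ has a constant value $H_0$. We study the extremal just to the right of a time $t_*$ with $\dot x(t_*)\ne0$. For the left side, reverse time and the signs of $g$ and $\lambda$.

Put $\varphi_*=\varphi(t_*)$. Choose analytic coordinates $(s,z)$ centered at $x(t_*)$ in which $g(\cdot,\varphi_*)=(1,0)$, and write $g_1=(b_1,b_2)$. Set

$$w=\frac{\varphi-\varphi_*}{1+(\varphi-\varphi_*)b_1},\qquad 
\mathcal L(s,z,w)=\frac{H_0-f}{1+(\varphi-\varphi_*)b_1}.$$

Then $dz/ds=b_2w$, and $w\to0$ as $s\to0$. Since $\mathcal L_{ww}=-f_{\varphi\varphi}/(1-b_1w)^3$, the function $\mathcal L$ is strictly convex in the small admissible $w$.

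If $b_2(s,0)\equiv0$, then $z\equiv0$ and $w$ minimizes $\mathcal L(s,0,\cdot)$. Hence $w$ is a subanalytic function of $s$, that is, a Puiseux series, and this case needs no further study.

Otherwise $b_2(s,0)$ has a finite order $d-1\geq0$. Gronwall's inequality gives $z=o(s^d)$, and $b_2/s^{d-1}$ is a nonvanishing analytic function of $(s,z/s^d)$ near the origin. We take $s^d$ as a new time, again called $t$, and put $v=dz/dt$ and $L=\mathcal L\,ds/dt$. Then

$$(2.1)\qquad L(t,z,v)=t^{\mu-1}\Lambda(t^{1/d},z/t,v),\qquad \mu>0\text{ rational},$$

with $\Lambda$ analytic near the origin and strictly convex in $v\in V$. After a possible change of sign of $z$, either $V=(-v_0,v_0)$ (the *free* case) or $V=[0,v_0)$ (the *constrained* case).

Let $(p_0,p)$ be the components of $\lambda$ in the coordinates $(t,z)$. Then $f+\lambda\cdot g-H_0$ is a positive multiple of $p_0+pv-L$. On differentiating in $z$ at fixed $\varphi$, the term $(p-L_v)\,\partial v/\partial z$ drops out, because either $p=L_v$ or $\varphi=\varphi_*$. Therefore

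$$(2.2)\qquad z(0)=0,\qquad v=\dot z\to0,\qquad v\text{ maximizes }pv-L\text{ on }V,\qquad \dot p=L_z .$$

**(2.3) THEOREM.** - *Let $z$ satisfy (2.2), with $L$ as in (2.1), and let $\zeta$ be a real Puiseux series. Then on some interval $(0,t_0)$ the difference $z-\zeta$ vanishes identically or nowhere.*

The proof occupies Sections 3–7. Suppose the assertion false. Call the zeros of $z-\zeta$, which accumulate at $0$, *contacts*. Evidently $\zeta=o(t)$. In the constrained case $z$ is nondecreasing, so $z>0$ and $\zeta\sim c\,t^\alpha$ with $c>0$, $\alpha>1$. In the free case put $\alpha=1$. There are two situations:

- **I.** $z-\zeta=o(t^\alpha)$, which includes the free case. Put $\zeta_0=\zeta$.
- **II.** $z-\zeta\ne o(t^\alpha)$. Put $\zeta_0=0$.

Let $y=z-\zeta_0$ and $Y=y/t$, and enlarge $d$ so that $\zeta$ is a series in $t^{1/d}$.

A prime denotes differentiation in $\tau=-\log t$. The words *late*, *after* and *increasing* refer to $\tau$, and all assertions concern sufficiently late times. The letters $c,C,\delta$ denote positive constants. A Puiseux series $h$ satisfies $h'=O(h)$, and $h'=O(t^\delta)$ if it is bounded.

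## § 3. Fields and Energy.

For $\gamma>0$ consider the field of curves $y=\text{const}\cdot t^\gamma$. Its slope in the $(t,z)$-plane is $\vartheta=\dot\zeta_0+\gamma Y$, which is interior to $V$ along the extremal. Define

$$e=v-\vartheta,\qquad P=p-L_v(t,z,\vartheta),$$

$$K(t,y,e)=L(t,z,\vartheta+e)-L(t,z,\vartheta)-eL_v(t,z,\vartheta),\qquad Q(t,y,P)=\max_{\vartheta+e\in V}(Pe-K).$$

Thus $K,Q\ge0$, and $P$ has the sign of $e$. Expand

$$L(t,\zeta_0+tY,\dot\zeta_0+\gamma Y)=\sum\ell_{ak}(\gamma)\,t^aY^k,$$

where $a\ge\mu-1$ and the $\ell_{ak}$ are polynomials, and put

$$(3.1)\qquad W=\sum_{k\ge1}\psi_{ak}(\gamma)\,t^aY^k,\qquad \psi_{ak}=\ell_{ak}-\frac{a+1+k(\gamma-1)}k\,\partial_\gamma\ell_{ak}.$$

If $S(t,y)$ is the primitive in $y$ of $L_v(t,z,\vartheta)$ vanishing at $y=0$, then
$L=L(t,\zeta_0,\dot\zeta_0)+dS/dt+W+K$. Hence (2.2) becomes

$$(3.2)\qquad \dot y=\gamma y/t+e,\qquad e=Q_P,\qquad \dot P=W_y-Q_y-\gamma P/t .$$

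We also note that

$$(3.3)\qquad \partial_\gamma\psi_{ak}=-\frac{a+1+k(\gamma-1)}k\,\partial^2_\gamma\ell_{ak}.$$

**(3.4) LEMMA.** - *At a time when $e=0$, the function $y/t^\gamma$ has a strict local minimum if $W_y>0$, and a strict local maximum if $W_y<0$.*

PROOF: At such a time $P=0$ and $\dot P=W_y$.

Let $N\geq2$ be the order of the first nonlinear term of $\Lambda(0,0,v)$. Write $K=\sum_{j=2}^NA_je^j$, where $A_j=A_j(t,y)$ for $j<N$, and $t^{1-\mu}A_N$ is a nonvanishing analytic function of $(t^{1/d},Y,e)$. Indices with $A_j\equiv0$ are ignored. Put

$$\|K\|=\sum|A_j||e|^j,\qquad Q_0=eK_e-K,\qquad Q_1=(P-K_e)e\geq0 .$$

Then $Q=Q_0+Q_1$, and $Q_1=0$ unless the constraint is active, that is, $e=-\vartheta$. By convexity, $K$ and $Q_0$ increase along the segment from $0$ to $e$. Since all norms on polynomials of degree at most $N$ are equivalent, and $e$ is small,

$$(3.5)\qquad K\asymp Q_0\asymp\|K\|,\qquad Q\le Pe\le CQ .$$

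Put $E=Q-W$ and $\mathcal D=t\partial_t+\gamma y\partial_y$. For a continuous, piecewise smooth $X(t,y)$ put $\mathcal D_X=\mathcal D+X\partial_y$ and $\tilde E=E-XP/t$. From (3.2) we obtain, for any real $\nu$ and almost everywhere,

$$(3.6)\qquad t^\nu(t^{-\nu}\tilde E)'=\Theta+\mathcal D_XW-\nu W+\frac Pt\,[\mathcal DX-(\gamma+\nu+1)X],$$

where $\Theta=\nu Q-\mathcal D_XQ+(\gamma+X_y)Pe$. Differentiation of the maximum defining $Q$ gives

$$(3.7)\qquad \Theta=\nu Q_0+\mathcal D_XK+(\gamma+X_y)eK_e+\Big(\nu+\gamma+X_y-\frac{\mathcal D_X\vartheta}\vartheta\Big)Q_1 .$$

The last term is absent in the free case.

## § 4. Critical Exponents.

The *weight* of $t^a|Y|^k$ at $\gamma$ is $a+k(\gamma-1)$. The coefficients of $W$ and of the $A_j$ are polynomials in $\gamma$. A monomial *occurs* if its coefficient is not the zero polynomial, and $\gamma$ is *generic* if it annuls no such coefficient. By (3.3), every monomial of $K(t,y,\xi Y)$ in $t,Y$ occurs in $W$.

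In each series, only finitely many of the occurring monomials are minimal under divisibility. Make a finite list of these, of $1$ and $|Y|$, and of the monomials $(m_i/m_j)^{1/(j-i)}$, where $i<j$ and $m_i,m_j$ are minimal in $A_i,A_j$. The *critical exponents* are $1$, $\alpha$, and the $\gamma>1$ at which two distinct members of the list have equal weight. They are rational and finite in number.

Let $\beta$ be the least critical exponent for which $y/t^\beta\not\to0$. If there is none, put $\beta=\infty$ and $t^\infty=0$. Let $\beta_0$ be the preceding critical exponent, so that $y=o(t^{\beta_0})$. In situation I we have $\beta_0\ge\alpha$, and in situation II we have $\beta\le\alpha$. In both, if $\beta<\infty$, then

$$(4.1)\qquad \eta=y/t^\beta\ \text{ is bounded at the contacts, but has no limit.}$$

The *zone* $\mathcal Z_R$ is given by

$$Rt^\beta\le|y|\le t^{\beta_0}/R,\qquad t\le1/R,\qquad |e|\le1/R,$$

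with $y>0$ in situation II. At late times the extremal satisfies all these conditions except possibly the first inequality. As $R\to\infty$, the ratio of two distinct members of the list tends uniformly to $0$ or $\infty$ in $\mathcal Z_R$, according to their weights on $(\beta_0,\beta)$.

Thus each series has one dominant monomial in the zone. Let that of $W$ be $m=t^a|Y|^k$, with coefficient $\psi(\gamma)$ and weight $\nu(\gamma)$. If $\psi(\gamma)\ne0$, then in the zone, as $R\to\infty$,

$$(4.2)\qquad W\sim\psi(\gamma)t^aY^k,\qquad yW_y\sim kW,\qquad \mathcal DW=\nu(\gamma)W+o(m).$$

For $\beta<\infty$ and a given $\gamma$, we now choose $X$. The *special curves* are $y=0$ and the real parts of those complex Puiseux roots of $A_2,\dots,A_{N-1},W_y$ which are $O(t^\beta)$. We omit $W_y$ if it is zero. Take $R_0$ so that all these roots satisfy $|\eta|<R_0/2$. Let $X=t\dot y_i-\gamma y_i$ on each special curve $y_i$, let $X=0$ for $|\eta|\ge R_0$, and interpolate linearly in $y$.

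Write $\operatorname{dist}$ for the distance in $\eta$ to the nearest special curve. Given $\varepsilon>0$, call a point *near* if $\operatorname{dist}<\varepsilon$, and *far* otherwise.

**(4.3) LEMMA.** - *For bounded $\eta$,*

$$X,\ \mathcal DX=O(t^\beta),\qquad X_y=O(1),\qquad \mathcal D_XA_j=O(A_j),\qquad \mathcal D_XW_y=O(W_y).$$

*If $\gamma=\beta$, then $X,\mathcal DX=O(t^{\beta+\delta})$, and at far points*

$$X_y=o(1),\qquad |A_j|\asymp t^{\nu_j},\qquad \mathcal D_XA_j=(\nu_j+o(1))A_j$$

*for certain $\nu_j\ge\mu-1$.*

PROOF: The bounds for $X$ follow from $h'=O(h)$, applied to differences of special curves. When $\gamma=\beta$, use also $(y_i/t^\beta)'=O(t^\delta)$.

By the theorems of Weierstrass and Puiseux, each function concerned is a product of a power of $t$, a unit, and factors $y-r(t)$. If $r=O(t^\beta)$, then $\mathcal D_X$ is tangent to $y=\operatorname{Re}r$, so

$$|\mathcal D_X(y-r)|\le C(|y-\operatorname{Re}r|+|\operatorname{Im}r|).$$

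At far points with $\gamma=\beta$, such a factor has logarithmic derivative $\beta+o(1)$. Every other factor is $-r\,(1+O(t^\delta))$, and its logarithmic derivative tends to the order of $r$.

Consequently $\Theta=O(Q)$ for bounded $\eta$. In situation II this is asserted only if $e\geq0$ or $\eta$ is bounded away from $0$. The next lemma expresses the negative friction.

**(4.4) LEMMA.** - (a) *Let $\gamma<\beta_0$ be generic and close enough to $\beta_0$, let $\nu=\nu(\gamma)$, and let $X=0$. For every $\varepsilon>0$ there is an $R$ such that $\Theta\ge\frac\mu2Q-\varepsilon m$ in $\mathcal Z_R$.*

(b) *Let $\gamma=\beta<\infty$ and $\nu=\nu(\beta)$, and let $X$ be zero or as above. For bounded $\eta$ we have $\Theta\ge\frac\mu2Q$ at far points with $|e|\ge t^{\beta-1+\mu/4}$.*

PROOF: The ratio $\mathcal D_X\vartheta/\vartheta$ tends to $\alpha-1$ in the constrained situation I, and to $\gamma-1$ in situation II. So the coefficient of $Q_1$ in (3.7) exceeds $\mu/2$.

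For the other terms it suffices to argue along sequences of points, passing freely to subsequences. We shall find $\rho$ and $j$ such that

$$\mathcal D_XK+\rho\,eK_e=(\nu_j+j\rho)K+o(\|K\|),$$

where $\nu_j$ is the limiting logarithmic derivative of $A_j$. The terms in question are then

$$(4.5)\qquad (\nu+\gamma-\rho)\,Q_0+(\nu_j+(j-1)\rho+\gamma)\,K+o(\|K\|).$$

In (b), take $\rho=\lim\log|e|/\log t\in[0,\beta-1+\mu/4]$, and choose $j$ to minimize $\nu_j+j\rho$. Both coefficients in (4.5) are at least $3\mu/4$.

In (a), first suppose $|e|\le\varepsilon_1|Y|$ with $\varepsilon_1$ small. Then the constraint is inactive and $|\Theta|+Q\le C\varepsilon_1^2m$, which suffices.

Next suppose $\varepsilon_1|Y|\le|e|\le1$. Consider the indices $j$ for which $|A_je^j|/\|K\|$ has a positive limit. If there is only one, take $\rho=\gamma-1$. Otherwise each pair of them makes $|e|$ comparable to a member $(m_i/m_j)^{1/(j-i)}$ of the list. Distinct members are not comparable in the zone, so all pairs give the same monomial. Take for $\rho$ its weight at $\gamma$. Then $\nu_j+j\rho$ is the same for all these indices.

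The bounds on $|e|$ show that the weight of this monomial at $\beta_0$ lies in $[0,\beta_0-1]$. So both coefficients in (4.5) are at least $\mu-O(\beta_0-\gamma)$. Points with $y=0$, which arise when $\beta=\infty$, follow by continuity.

## § 5. Motion between Two Critical Exponents.

**(5.1) LEMMA.** - *Let $\gamma$ be as in (4.4a). There are $R$ and $M$ such that $E\le Mt^{\nu(\beta)}$ at all late times with $|y|\ge Rt^\beta$. For $\beta=\infty$ this means $E\le0$.*

PROOF: Put $\nu=\nu(\gamma)$ and fix $0<\varepsilon<\mu/2$ with $\nu+2\varepsilon<\nu(\beta_0)$. While $E>0$ we have $m\le C(Q+E)$ in the zone. So (3.6), (4.2) and (4.4a) give, for a large fixed $R$,

$$(5.2)\qquad (\log t^{-\nu}E)'\ge-\varepsilon\quad\text{in }\mathcal Z_R .$$

Suppose $\beta<\infty$. We take $R\ge R_0$, and larger than the values of $|\eta|$ at late contacts. We must control the passages through the inner region $|\eta|<R$. We shall choose $R_1\gg R$, and then $M$.

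Let the extremal enter the inner region with $E\ge\frac14Mt^{\nu(\beta)}$. In situation II it enters with $e>0$. While $|\eta|\le R_1$ and $E$ remains comparable to its value at entry, we have $Q\asymp E$, so $e$ keeps its sign. Moreover $|e|/t^{\beta-1}$ is as large as we please if $M$ is large. This follows from (3.5) when the constraint is inactive, and from $\beta>\alpha$ when it is active.

Hence $\tilde E/E$ is close to $1$, and $|\tilde E'|\le CE$ by (3.6) and (4.3). The extremal therefore crosses the inner region and continues to $|\eta|=R_1$ on the other side, in a short time and with $E$ nearly constant. In situation II this is impossible, since $y>0$.

In situation I, compare an inner point of this passage with a point where $R\le|\eta|\le R_1$. We have $|A_j^{\rm in}|\le C|A_j^{\rm out}|$, with $C$ independent of $R_1$, since the dominant monomial of $A_j$ has nonnegative degree in $Y$. If the constraint is inactive at the inner point, then $\|K\|^{\rm out}\le CE\le C\|K\|^{\rm in}$, whence $|e^{\rm out}|\le C|e^{\rm in}|$. If it is active, the same inequality follows from $e\geq-\vartheta$.

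So the inner region takes up at most a fraction $C/R_1$ of the time of the passage. There $(\log t^{-\nu}\tilde E)'\ge-C$, with $C$ independent of $R_1$. Choose $R_1$ so large that the resulting loss is at most $\varepsilon$ times the duration of the passage.

Now suppose, for finite or infinite $\beta$, that the asserted bound fails at a late time $\tau_0$. Adding (5.2) and the estimates for the passages, we get

$$t^{-\nu}E\ge\tfrac12\,(t^{-\nu}E)(\tau_0)\,\exp[-2\varepsilon(\tau-\tau_0)].$$

This inequality maintains the lower bound on $E$ assumed in deriving it, so it holds for all $\tau\geq\tau_0$. In situation II the next contact forces a passage, a contradiction. In situation I we have $E/t^{\nu(\beta_0)}\to\infty$ and $W=o(t^{\nu(\beta_0)})$. Thus $Q>0$ at all late times, and $y/t^\gamma$ is strictly monotone. This contradicts the existence of late contacts.

**(5.3) COROLLARY.** - *$\beta$ is finite.*

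PROOF: Otherwise we are in situation I, and $|y|/t^\gamma$ has positive local maxima between late contacts. At these, $W<0$ by (3.4) and (4.2). Hence $E>0$, contrary to (5.1).

## § 6. Motion at a Critical Exponent.

From now on $\gamma=\beta$ and $\nu=\nu(\beta)$, the least weight at $\beta$ of a monomial occurring in $W$. Put

$$q=t^{-\nu}Q,\qquad U=-t^{-\nu}W,\qquad \mathcal E=q+U,\qquad \sigma=-t^{\beta-1-\nu}P,\qquad \tilde{\mathcal E}=t^{-\nu}\tilde E .$$

For bounded $\eta$ we have $U=U_0(\eta)+O(t^\delta)$, together with derivatives in $\eta$ and $\tau$. Here $U_0$ is a polynomial of degree at most $k$, with $U_0(0)=0$, in which $\eta^k$ has the coefficient $-\psi(\beta)$. By (3.2) and (3.5),

$$(6.1)\qquad \eta'=-t^{1-\beta}e,\qquad q\le\sigma\eta'\le Cq,\qquad \sigma'=(\nu+1)\sigma-U_\eta-q_\eta .$$

In situation II put $\kappa=0$. In situation I let $\kappa$ be the largest number in $[0,\beta-\alpha]$ such that $\nu_j+j(\beta-1-\kappa)\ge\nu$ for all $j$. Put $\theta=t^\kappa$. For bounded $\eta$,

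$$(6.2)\qquad |\sigma|\le C\theta(1+q);\qquad \eta'\le C/\theta\ \text{ at far points with $q$ bounded.}$$

The first bound comes from trying $e=\pm ct^{\beta-1-\kappa}$ in the definition of $Q$. The second comes from $\|K\|\le CQ$ if equality holds for some $j$ in the definition of $\kappa$. In all other cases it comes from $v\in V$.

If $|e|\le t^{\beta-1+\mu/4}$ at a far point, then $q=O(t^\delta\theta)$. Hence (3.6) and (4.4b), with $X=0$, give

$$(6.3)\qquad \mathcal E'\ge\tfrac\mu2q-Ct^\delta\qquad\text{at far points with $\eta$ bounded.}$$

With the $X$ of Section 4, and for bounded $\eta$ and $q$, they give

$$(6.4)\qquad \tilde{\mathcal E}'\ge\tfrac\mu2q-Cq\,1_{\rm near}-\mathcal D_XU-Ct^\delta\theta,\qquad \tilde{\mathcal E}-\mathcal E=O(t^\delta\theta).$$

The constant multiplying $q\,1_{\rm near}$ is independent of $\varepsilon$, and $\mathcal D_XU=O(t^\delta)$. In situation II, the bound for $\sigma$ and (6.4) are asserted only if $\eta'\le0$ or $\eta$ is bounded away from $0$.

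An interval of values of $\eta$ is *far* if it is compact and contains no limit of a special curve.

**(6.5) LEMMA.** - *Let $U_0\equiv0$, and let $B$ be a far interval. There is a $c_0>0$ such that every late crossing of $B$ ends with $\mathcal E\ge c_0$.*

PROOF: The polynomial $\psi$ vanishes at $\beta$, so it is not constant. By (3.3), $\nu_j+j(\beta-1)=\nu$ for some $j$. Hence $|\eta'|^j\le Cq$ on $B$. If the crossing ends at $\tau_1$, then (6.3) gives

$$q(\tau)\le\mathcal E(\tau_1)\exp[-\tfrac\mu2(\tau_1-\tau)]+Ct^\delta .$$

Integration yields $|B|\le C\max(\mathcal E(\tau_1),0)^{1/j}+o(1)$.

**(6.6) LEMMA.** - *$\eta$ is bounded.*

PROOF: Suppose $\eta$ is unbounded above. The other case is the same, with $(-1)^k\psi$ in place of $\psi$. By (4.1), every interval $[R,R_1]$ with $R$ large is crossed in both directions at arbitrarily late times.

First suppose $U_0(\eta)\to+\infty$ as $\eta\to+\infty$. By (6.3), a descent from $R_1$ reaches $R$ with $\mathcal E\ge U_0(R_1)-o(1)$. Let the superscript $\gamma$ refer to the field of (5.1). At $\eta=R$ that lemma gives $Q^\gamma\le Ct^\nu$. Trying $e=\pm\gamma Y/2$ in the definition of $Q^\gamma$ gives $|P^\gamma Y|\le Ct^\nu$. Therefore

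$$Q=Q^\gamma-(\beta-\gamma)P^\gamma Y+K^\gamma(t,y,(\beta-\gamma)Y)\le Ct^\nu ,$$

with $C$ independent of $R_1$. This is a contradiction for large $R_1$.

In the remaining case $U_0$ is nonincreasing for large $\eta$, and $\psi(\beta)\ge0$. Apply $L_{vv}\geq0$ to the dominant monomial in the zone. With (3.3), this shows that $\psi$ is nonincreasing near $\beta$. As $\psi\not\equiv0$, we may fix a small $\varepsilon<\mu/2k$ with $\psi(\beta-\varepsilon)>0$.

By (3.4) and (4.2), for large $R$ all critical points of $\eta t^\varepsilon$ with $\eta\ge R$ are strict minima. If this function once had a positive derivative there, it would increase forever, and there would be no more contacts. Thus

$$\eta'\le\varepsilon\eta\qquad\text{whenever }\eta\ge R .$$

Follow an ascent from $R$ to $R_1$, and put $\Phi=\mathcal E-U_0(R+1)$. At the last visit to $R+1$ we have $\Phi\ge c_0>0$, with $c_0$ independent of $R_1$. This follows from (6.3), together with (6.5) if $U_0\equiv0$. Afterwards $\Phi\le q+Ct^\delta$, so $\Phi'\ge\frac\mu2\Phi-Ct^\delta$.

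The rest of the ascent lasts at least $\varepsilon^{-1}\log[R_1/(R+1)]$. So on arrival $q\ge cR_1^{\mu/2\varepsilon}$. But on arrival $0\le\eta'\le\varepsilon R_1$, the constraint is inactive, and hence $q\le CR_1^k$. This is a contradiction for large $R_1$.

By (4.1) and (6.6), the limit points of $\eta$ fill a nondegenerate compact interval $I=[\eta_-,\eta_+]$. Let $u=\max_IU_0$.

A *stretch* is an interval of time on which $\eta$ is monotone. Take a stretch with $q$ bounded, subject in situation II to the restriction following (6.4). On it,

$$\int q\,1_{\rm near}\,d\tau\le\int|\sigma|\,1_{\rm near}\,|d\eta|\le C\varepsilon .$$

Since $\varepsilon$ is arbitrary, (6.4) gives, uniformly for late stretches,

$$(6.7)\qquad \mathcal E(\text{end})-\mathcal E(\text{start})\ge\tfrac\mu2\int q\,d\tau-o(1).$$

**(6.8) LEMMA.** - *Let $c_0>0$. At late times it is impossible that $\eta$ moves towards an end of $I$ while $\mathcal E$ exceeds by $c_0$ the maximum of $U_0$ between $\eta$ and that end. In situation II, increasing motion is here considered only from points bounded away from $0$.*

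PROOF: Apply (6.7) to any interval on which $\mathcal E$ would fall from $c_0$ to $c_0/2$ above that maximum. It shows that no such fall occurs. So $q\ge c_0/3$ forever. By (6.1) and (6.2), $\eta$ keeps its direction with $|\eta'|\ge c$, which contradicts (6.6).

**(6.9) LEMMA.** - *$U_0\not\equiv0$ and $\kappa>0$.*

PROOF: The first assertion follows from (6.5) and (6.8).

Suppose $U_0(\eta_-)<u$. Take $\eta_0$ slightly to the left of the leftmost maximum point of $U_0$ in $I$, so that $dU_0/d\eta>0$ near $\eta_0$ and $U_0<U_0(\eta_0)$ on $[\eta_-,\eta_0)$. By (3.4), a late descent from $\eta_0$ to a fixed nearby point is a stretch. By (6.7) it ends with $\mathcal E\ge U_0(\eta_0)-o(1)$, contrary to (6.8).

So $U_0(\eta_-)=u$, and $dU_0/d\eta<0$ on some interval $(\eta_-,\eta_1)\subset I$. Fix a far interval $B$ in it, and take $\eta_0$ between $\eta_-$ and $B$, close to $\eta_-$. A late ascent from $\eta_0$ through $B$ is a stretch, and $q$ is bounded on it by (6.8). By (6.7), $q\geq c$ on $B$. If $\kappa=0$, then by (6.2) the crossing of $B$ lasts at least $c$. The ascent therefore ends with

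$$\mathcal E\ge U_0(\eta_0)+c-o(1),$$

where $c$ is independent of $\eta_0$. For $\eta_0$ close enough to $\eta_-$ this contradicts (6.8).

## § 7. The Rapid Case.

We are now in situation I, with $\theta\to0$. By (6.8), $\limsup\mathcal E=u$. Each oscillation gains only an energy of order $\theta$, so we must work to that accuracy.

Fix $b>0$ and a far interval $B$ interior to $I$ on which $U_0\le u-4b$. Let $\mathcal H$ be the finite set of bounded Puiseux series consisting of the values of $U$ on the special curves and the constants $u-b$ and $u+1$. It contains all critical values of $U(t,\cdot)$ in the range of $\eta$.

**(7.1) LEMMA.** - *Let $c_1>0$, and let $h_-,h_+$ be bounded Puiseux series with $h_-\ge u-2b$ and $h_+-h_-\ge2c_1\theta$. Suppose no member of $\mathcal H$ lies strictly between them. Let $J$ be a sufficiently late interval of time during which $\eta$ visits $B$ and $\mathcal E\le h_+-c_1\theta$. Suppose $\mathcal E\ge h_-+c_1\theta$ at the start of $J$. Then $\mathcal E>h_-$ on $J$, and $J$ is bounded.*

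PROOF: Put

$$\Delta=h_+-h_-,\qquad r=(\tilde{\mathcal E}-h_-)/\Delta,\qquad \Gamma=\min(\mathcal E-h_-,\,h_+-\mathcal E).$$

We work on the largest initial part $J_0$ of $J$ on which $\Gamma\ge c_1\theta/4$. The constants $c,C$ below do not depend on the small number $\varepsilon$ that defines near points.

*The length of a stretch.* Put

$$Z=\min(\operatorname{dist},\varepsilon)\operatorname{sgn}U_\eta,\qquad \omega=ZU_\eta+q\,1_{\rm near}\geq0 .$$

The function $Z$ is Lipschitz, and the factorization in (4.3) gives $|q_\eta|\le Cq/\operatorname{dist}$. So (6.1) and (6.2) imply

$$\omega\le-(Z\sigma)'+C\theta|\eta'|\min(1,\varepsilon/\operatorname{dist})+C\varepsilon\theta .$$

On a stretch of length at most $1$ we obtain

$$(7.2)\qquad \int\omega\,d\tau\le C\sqrt\varepsilon\,\theta .$$

At a near point, let $h\in\mathcal H$ be the value of $U$ on the nearest special curve. On the segment to that curve, each factor of $U_\eta$ is at most twice as large as at the point itself. Also $\partial_\eta\mathcal D_XU=O(U_\eta)$ by (4.3), and $\mathcal D_XU=-h'$ on the curve. Hence

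$$(7.3)\qquad |U-h|+|\mathcal D_XU+h'|\le CZU_\eta .$$

In particular $\Gamma\le|\mathcal E-h|\le C\omega$ at near points. At far points $\omega\ge c_\varepsilon>0$. Thus everywhere

$$(7.4)\qquad \min(\Gamma,c_\varepsilon)\le C\omega .$$

By (7.2) and (7.4), every stretch in $J_0$ has length at most $C\sqrt\varepsilon<1$.

*The gain on a stretch.* The series $h_--h$ and $h_+-h$ do not have opposite signs. Therefore

$$|(1-r)h_-'+rh_+'-h'|\le C|\tilde{\mathcal E}-h| .$$

Use this and (7.3) at near points. At far points use $\mathcal D_XU,\ h_\pm'=O(t^\delta)=o(\omega)$. Then (6.4) gives

$$\Delta\,r'\ge\tfrac\mu2q-C\omega-o(\theta).$$

So $r$ loses at most $C\sqrt\varepsilon\,\theta/\Delta$ on any stretch. On $B$ we have $q\ge b$, and by (6.2) an ascent through $B$ lasts at least $c\theta$. So $r$ gains at least $c\theta/\Delta$ on a stretch containing such an ascent.

*The turning points.* For small $t$ the set $U=h_+$ consists of finitely many graphs over the $t$-axis. Neither $B$ nor the extremal on $J$ meets them. Since $\eta$ visits $B$, we have $U<h_+$ between $B$ and $\eta$ throughout $J$.

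When $\eta'=0$ in $J_0$, we have $U=\mathcal E\in(h_-,h_+)$, and this interval contains no critical value of $U$. So $U_\eta>0$ if the point is to the right of $B$, and $U_\eta<0$ if it is to the left. By (3.4), the maxima of $\eta$ lie to the right of $B$ and the minima to the left.

Let $\tau_i$ be the successive times of the maxima, and $r_i=r(\tau_i)$. For small $\varepsilon$ we have shown that

$$(7.5)\qquad r_{i+1}-r_i\ge c\theta/\Delta .$$

*Conclusion.* The ratio $\theta/\Delta$ is a bounded Puiseux series, so it never exceeds twice its value at the start of $J$. By (7.5), the total loss of $r$ from the start comes from a bounded number of stretches. For small $\varepsilon$ this gives $\mathcal E-h_-\ge c_1\theta/3$ on $J_0$. Hence $J_0=J$.

Suppose $J$ is unbounded. Then $\tau_i\to\infty$. The bound on losses shows that $\Gamma/\Delta\ge\frac12\min(r_i,1-r_{i+1})$ on $[\tau_i,\tau_{i+1}]$. Combining (7.2), (7.4) and (7.5), we get

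$$r_{i+1}-r_i\ge\frac c{\sqrt\varepsilon}\,(\tau_{i+1}-\tau_i)\min(r_i,\,1-r_{i+1},\,c_\varepsilon).$$

It follows first that $r_i\to1$. Since $\tau_{i+1}-\tau_i\le C\sqrt\varepsilon$, it follows next that $1-r_i=O(\exp[-c\tau_i/\sqrt\varepsilon])$. For small $\varepsilon$ this is $o(\theta)$, contrary to $\mathcal E\le h_+-c_1\theta$.

PROOF OF THEOREM (2.3): For $h\in\mathcal H$ consider $\limsup(\mathcal E-h)/\theta$. It is $+\infty$ for $h=u-b$ and $-\infty$ for $h=u+1$.

Suppose it is infinite for every $h\in\mathcal H$. Let $h_-$ be the largest member for which it is $+\infty$, and let $h_+$ be the next. Then the hypotheses of (7.1) hold, with $c_1=1$, on an unbounded $J$. This is a contradiction.

So it is finite for some $h$. Adding a multiple of $\theta$ to $h$, we obtain a Puiseux series $h\to u$ with

$$(7.6)\qquad \limsup(\mathcal E-h)/\theta=0 .$$

For all small $c_1>0$, no member of $\mathcal H$ lies between $h_-=h-3c_1\theta$ and $h_+=h-c_1\theta$. We claim that $\mathcal E>h_-$ at every late time with $\eta\in B$. If $\mathcal E<h-2c_1\theta$ at such a time, go back to the last time at which equality held, and apply (7.1). This proves the claim.

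Thus $q\ge b$ during each late ascent through $B$. By (6.1) and (6.2), the duration of the ascent is comparable to $\theta$. By (6.3), $\mathcal E-h$ increases during it by at least $c_2\theta$, with $c_2>0$ independent of $c_1$. For $3c_1<c_2$ this contradicts (7.6).

## § 8. Finiteness of the Number of Arcs.

**(8.1) THEOREM.** - *In (1.1) let $n\le2$, let $f$ and $g$ be analytic, and let $f$ be strictly concave in $\varphi$. Then every extremal with $\dot x(t)\ne0$ on $[0,T]$ has finitely many arcs. For $n=1$ the condition on $\dot x$ may be omitted.*

PROOF: For $n=1$, adjoin time as a second state variable. So let $n=2$. By compactness it suffices to treat one side of each $t_*$. By Section 2 it suffices to show that, for small $t>0$, the function $v$ in (2.2) is analytic and is identically zero or nowhere zero.

Apply the preparation theorem to $v\Lambda_{vv}$. In each sector between finitely many Puiseux curves, its small real roots are analytic subanalytic functions $\vartheta(t,z)$ of constant multiplicity. Keep those which lie in $V$. For each of them write

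$$L=A(t,z)+\pi(t,z)v+\mathcal K(t,z,v),\qquad D=A_z-\pi_t,$$

where $A+\pi v$ is the tangent to $L$ at $v=\vartheta$. The function $D$ plays the part of the derivative of $A$ in [2, (6.6)]. Subdivide the sectors so that each $D$ is identically zero or nowhere zero in each.

By (2.3), either $z$ is a Puiseux series, and we are done, or the extremal stays in one open sector. In the second case put $P=p-\pi$. Then

$$\dot P=D+\mathcal K_z .$$

Since $\mathcal K$ vanishes at $v=\vartheta$ to constant order, and is strictly convex, we have $|\mathcal K_z|\le C|\mathcal K_v|$ locally in the sector. The maximum condition gives $|\mathcal K_v|\le|P|$. Thus $\dot P=D+\chi(t)P$ with $\chi$ locally bounded, and $P\exp(-\int\chi)$ is constant or strictly monotone.

So for small $t$ the function $P$ is everywhere positive, everywhere zero, or everywhere negative. Consequently $v$ equals $\vartheta$ identically or nowhere. If $v$ equals one of the roots, then $z$ solves an analytic equation of the first order. Otherwise $v\neq0$ and $L_{vv}>0$, so $z$ solves a regular analytic Euler equation. In both cases $v$ is analytic.

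**(8.2) COROLLARY.** - *Let $F(t,x,y)$ and $G(t,x,y)$ be analytic for $x>0$, $0\le y\le x$ and $t$ in a neighborhood of $[0,T]$. Let $G_y\ne0$, and let $F$ be strictly concave as a function of $\dot x=G$. Then every extremal with $x>0$ of $\int_0^TF\,dt$ under $\dot x=G$, $0\le y\le x$, consists of finitely many analytic arcs, on each of which $y=0$, $0<y<x$, or $y=x$. In particular this holds for every solution with $x>0$ of the maximum problem with $x(0)$ given.*

PROOF: Take $(t,x)$ as the state, and define $\varphi$ by $\dot x=(1-\varphi)G(t,x,0)+\varphi G(t,x,x)$.

## § 9. Examples.

Both examples come from the convex problem

$$(9.1)\qquad \min\int_0^T\Big(\frac{x_1^2}2+\frac{u^4}4\Big)dt,\qquad \dot x_1=x_2,\quad \dot x_2=u\in I(t),$$

where $I(t)$ is a closed interval containing $0$, the initial state is given, and the final state is free. The solution is unique. It is characterized by

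$$(9.2)\qquad \dot p_1=x_1,\quad \dot p_2=-p_1,\quad p(T)=0,\quad u=\text{the point of $I(t)$ nearest to }p_2^{1/3}.$$

Put $\rho(x)=\max(|x_1|^{1/4},|x_2|^{1/3})$. The next lemma is a form of the known extinction in finite time [3, 5].

**(9.3) LEMMA.** - *There is an absolute constant $C_0$ with the following property. Let $x$ solve (9.1), and put $l=C_0\rho(x(t_0))$. If $t_0+l<T$ and $I(t)\supset[-l^2,l^2]$ on $[t_0,t_0+l]$, then $x=0$ on $[t_0+l,T]$.*

PROOF: A cubic arc brings a state of size $\rho$ to rest in time $\rho$, with $|u|\le C\rho^2$ and cost at most $C\rho^9$. Conversely, if $\rho(x(t))\ge h$, the cost on $[t,t+h]$ is at least $ch^9$. To see this, scale to $h=1$. A small cost would then make $x_1$ both small in the mean and uniformly close to its initial tangent, which is impossible.

Let $V_j$ be the cost remaining at $t_j$. Put $h_j=(2V_j/c)^{1/9}$ and $t_{j+1}=t_j+h_j$. The lower estimate gives $\rho_j=\rho(x(t_j))\le h_j$. The two estimates together give

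$$V_{j+1}\le V_j-c\rho_j^9\le(1-c/C)V_j .$$

Thus $\sum h_j$ is at most a constant times $\rho_0$. For large $C_0$, all the comparisons are admissible by induction. No cost remains at $\lim t_j$.

EXAMPLE 1: *Two state variables, with rest.* This example is of the type studied in [5], and is included to show that (8.1) needs the condition $\dot x\ne0$. Take $T=1$, $u=2\varphi-1$, and a small initial state other than $0$. By (9.3) there is a first time $t_*<T$ from which $x=p=0$.

If $p_2$ had one sign just before $t_*$, then $x_1$ would have the same sign, and $\ddot p_2=-x_1$ would give $p_2$ the opposite sign. So $p_2$ has infinitely many zeros. Near $t_*$ we have $u=p_2^{1/3}$ and

$$p_1x_2+\tfrac34u^4-\tfrac12x_1^2=0,\qquad \frac d{dt}(p\cdot x)=x_1^2+u^4 .$$

The second relation gives $p\cdot x<0$ before $t_*$. By the first, a multiple zero of $p_2$ would have $x_1=0$ and $p\cdot x=0$. So these zeros are simple, and $u$ fails to be differentiable at each of them.

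EXAMPLE 2: *Three state variables, without rest.* Take $T=\frac12$, $x_3(0)=\frac12$, and

$$f=-\tfrac12x_1^2-\tfrac14(\varphi-x_3^5)^4,\qquad g=(x_2,\ \varphi-x_3^5,\ -1).$$

**(9.4) THEOREM.** - *For suitable $x_1(0)$ and $x_2(0)$, the unique solution of Example 2 alternates infinitely often between intervals with $\varphi=0$ and intervals with $0<\varphi<1$.*

PROOF: Put $s=T-t=x_3$ and $x=(x_1,x_2)$. The problem is (9.1) with $I=[-s^5,1-s^5]$. By (9.2), uniqueness and Ascoli's theorem, the solution depends continuously on $x(0)$.

Let $\mathcal O$ be the set of initial states whose solution vanishes identically near $T$. By (9.3) it is open. It contains $0$, and it is bounded because $|u|\le1$. Take $x(0)$ on its boundary. Then $x(T)=0$, but $x$ does not vanish identically near $T$.

Integrating $u\ge-s^5$ from $s=0$ gives $x_1\ge-s^7/42$, and then $p_2\le s^9$. Hence $|u|\le s^3$. It follows that $\varphi<1$ near $T$, and that $\rho(x)\le s^{5/4}$.

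Suppose $p_2^{1/3}\ge-s^5$ near $T$. Then $u=p_2^{1/3}$ there, so the final part of the trajectory also solves (9.1) with $I=\mathbb R$. Since $\rho(x)=o(s)$, Lemma (9.3) makes $x$ vanish near $T$, which is false.

Suppose instead $p_2^{1/3}\le-s^5$ near $T$. Then $u=-s^5$, so $x_1<0$ and $p_2>0$, again a contradiction.

Hence $p_2^{1/3}+s^5$ takes both signs arbitrarily near $T$. Where it is negative, $\varphi=0$. Where it is positive, $0<\varphi<1$.

REMARK: Adding constant state variables extends Example 2 to every $n\ge3$, so the question of Section 1 has the answer $n\le2$. Two matters are not settled here. We give no bound on the number of arcs that is uniform in the extremal. Also, in Example 1 the control loses analyticity without meeting its bounds. We do not decide whether, for $n=2$, junctions with the bounds can accumulate at a zero of $g(\cdot,0)$ or $g(\cdot,1)$.

## REFERENCES

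[1] ARNOLD V. I., *Mathematical Methods of Classical Mechanics*, New York, 1978.

[2] BELLMAN R., FLEMING W. H. and WIDDER D. V., *Variational problems with constraints*, « Ann. Mat. Pura Appl. », vol. 41 (1956), pp. 301-323.

[3] BERNIS F., *Compactness of the support in convex and nonconvex fourth order elasticity problems*, « Nonlinear Anal. », vol. 6 (1982), pp. 1221-1243.

[4] BIERSTONE E. and MILMAN P. D., *Semianalytic and subanalytic sets*, « Publ. Math. IHÉS », vol. 67 (1988), pp. 5-42.

[5] BRUNOVSKÝ P. and MALLET-PARET J., *Switchings of optimal controls and the equation $y^{(4)}+|y|^\alpha\operatorname{sign}y=0$, $0<\alpha<1$*, « Časopis Pěst. Mat. », vol. 110 (1985), pp. 302-313.

[6] CANO F., MOUSSU R. and SANZ F., *Oscillation, spiralement, tourbillonnement*, « Comment. Math. Helv. », vol. 75 (2000), pp. 284-318.

[7] DING Y., *Non-oscillation of real analytic gradient trajectories*, arXiv:2612.21513 (2026).

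[8] KURDYKA K., MOSTOWSKI T. and PARUSIŃSKI A., *Proof of the gradient conjecture of R. Thom*, « Ann. of Math. », vol. 152 (2000), pp. 763-792.

[9] PANG J.-S. and SHEN J., *Strongly regular differential variational systems*, « IEEE Trans. Automat. Control », vol. 52 (2007), pp. 242-255.

[10] SUSSMANN H. J., *Bounds on the number of switchings for trajectories of piecewise analytic vector fields*, « J. Differential Equations », vol. 43 (1982), pp. 399-418.

[11] — — *The structure of time-optimal trajectories for single-input systems in the plane: the general real analytic case*, « SIAM J. Control Optim. », vol. 25 (1987), pp. 868-904.

[12] ZELIKIN M. I. and BORISOV V. F., *Theory of Chattering Control*, Boston, 1994.
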